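# How Dimension Limits What a Finite Subgroup of Training Contexts Can Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalisation bounds for ensembles of distilled policies depend on a discrepancy $\kappa$ between a symmetry group and the finite subgroup that generates the training contexts. They suggest training on a bigger subgroup, but do not say how far this can reduce $\kappa$. In this paper, we bound $\kappa$ in terms of the largest dimension $n$ of an irreducible block of the state. Over all compact groups, orthogonal representations and finite subgroups, the infimum of $\kappa$ is $0$ for $n=1$, $0.3857\ldots$ for $n=2$, $0.7569\ldots$ for $n=3,4$, and exactly $\sqrt2$ for every $n\ge17$. The threshold 17 is sharp. From that dimension on, no finite subgroup covers its symmetry better than two contexts cover a circle. We also find the optimal discrepancy for every representation of the three-dimensional rotation group.

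## 1 Introduction

An agent that trains on finitely many contexts is often tested on a continuum of them. Weltevrede et al. (2025) study this problem when the contexts are related by a symmetry group $G$, and the training contexts by a finite subgroup $B$. Their bound on the test return of a distilled ensemble has two terms. One vanishes as the ensemble grows. The other is proportional to a discrepancy $\kappa$ between $B$ and $G$.

For planar rotations, enlarging $B$ drives $\kappa$ to zero. The subgroups $C_2$, $C_4$ and $C_8$ in their Reacher experiment have $\kappa=1.414$, $0.765$ and $0.390$. However, a non-abelian connected group has no arbitrarily fine finite subgroups (Turing, 1938). This raises the question of *which* discrepancies are available, and how they depend on the way the symmetry acts on the state.

Our contributions are:

- We prove that an irreducible block of dimension at least 17 forces $\kappa\ge\sqrt2$, for every compact group and finite subgroup. Both 17 and $\sqrt2$ are optimal.
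- We determine the optimal discrepancy for block dimensions up to four, and for every representation of $SO(3)$.

## 2 Background

### 2.1 Generalisation through invariance

Let a compact group $G$ act on states through a continuous representation $\psi:G\to O(d)$ that leaves the optimal policy invariant. In the setting of Weltevrede et al. (2025), this policy visits the states $\psi(G)\bar S$ over all contexts and $\psi(B)\bar S$ over the training contexts. Following Gerken and Kessel (2024), they define

$$\kappa=\max_{g\in G}\min_{b\in B}\|\psi(g)-\psi(b)\|_{op}.$$

Under Lipschitz and infinite-width assumptions, they show that with high probability an ensemble of $N$ distilled policies loses at most a constant times $\kappa\bar C_\Theta+\bar C_\Sigma/\sqrt N$ in test return. The factors $\bar C_\Theta,\bar C_\Sigma$ depend on the network and the data.

### 2.2 Angles

It is convenient to write $\kappa=2\sin(\rho/2)$ with $\rho\in[0,\pi]$. Then $\rho$ is the least angle such that, for every $g$, some $\psi(gb^{-1})$ has all its eigenvalues within angle $\rho$ of 1. The value $\kappa=\sqrt2$ corresponds to a right angle.

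## 3 Related work

Gerken and Kessel (2024) and Nordenfors and Flinth (2024) show that ensembles inherit symmetry from augmented data. Tahmasebi et al. (2026) analyse augmentation with random subsets of a group. We study the limits of augmentation with subgroups.

Most similar to our work, Freedman et al. (2003) prove a uniform version of Turing's theorem. For the adjoint representation of a connected centre-free compact Lie group, every proper closed subgroup has $\rho\ge0.124$. They ask whether the icosahedral subgroup of $SO(3)$ is extremal there. For finite subgroups, this is a special case of part 2 of our theorem. We borrow their idea of testing a subgroup on angles between subspaces, but our subject is the dependence on the representation and its dimension.

Green (2020) and Gorodski et al. (2023) study orbits of a single vector. Green's theorem implies $\kappa\ge\sqrt2-O(1/\sqrt{\log d})$ for $SO(d)$ acting on $\mathbb R^d$. For the discrepancy, we remove the error term, cover all groups and representations, and find the exact threshold.

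## 4 The smallest discrepancy

**Definition 1 (Block dimension).** A *block* is an irreducible constituent of $\mathbb C^d$ under the identity component of $\psi(G)$. The *block dimension* $n(\psi)$ is the largest dimension of a block. We write $\kappa_n$ for the infimum of $\kappa$ over all $(G,\psi,B)$ with $n(\psi)=n$.

**Example** Planar rotations have $n=1$. Unit quaternions acting by multiplication have $n=2$. Rotating any number of points in $\mathbb R^m$, $m\ge3$, gives $n=m$. Spherical harmonic features up to order $j$ give $n=2j+1$.

### 4.1 Bounding the discrepancy

Let $\omega=\arccos\frac{3\sqrt5-1}{8}\approx0.77628$.

**Theorem 1.**

1. $\kappa_1=0$ and $\kappa_2=2\sin(\omega/4)=0.3857\ldots$
2. $\kappa_n\ge2\sin(\omega/2)=0.7569\ldots$ for $n\ge3$, with equality exactly for $n=3,4$.
3. $\kappa_n=\sqrt2$ for every $n\ge17$, whereas $\kappa_{16}\le2\sin\omega<1.402$.

*Proof.* When $\kappa<\sqrt2$, we can take logarithms, and the covering angles of the simple factors of a block add up. We bound each angle separately. A subgroup that preserves a decomposition of the space is defeated by an explicit test context. The remaining subgroups have too few elements, or too few cosets of a torus, to cover the group by volume. See Appendices B–D for the full proof. ∎

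The theorem has two practical consequences:

1. Unless all blocks are one-dimensional, no subgroup reduces $\kappa$ by more than 1.2% from its value for $C_8\le SO(2)$. From block dimension three, the same holds for $C_4$.
2. From block dimension 17, no subgroup improves on $C_2\le SO(2)$.

## 5 Examples

### 5.1 Reacher in three dimensions

**Theorem 2.** Let $G=SO(3)$, and let $j\ge1$ be the highest harmonic order in $\psi$. Then

$$\inf_B\kappa=2\sin\Big(\tfrac12\min\{j\omega,\,2\pi/3\}\Big).$$

*Proof.* A rotation by $\theta\in[0,\pi]$ has eigenvalues $e^{ik\theta}$, $|k|\le j$. Suppose they lie within angle $\rho<2\pi/3$ of 1. Steps of size $\theta\le\rho$ cannot cross the missing arc, so $j\theta\le\rho$. Lemma 2 in Appendix B then gives $\rho\ge j\omega$. It also shows that the icosahedral group has $\rho\le j\omega$.

For the other upper bound, use the infinite dihedral group. After composing with a half-turn if necessary, $g$ tilts the axis by some $\beta\le\pi/2$. Composing with rotations about the axis sweeps the rotation angle through $[\beta,\pi]$. At angle $2\pi/3$ all eigenvalues are cube roots of unity. Finite dihedral groups approximate this choice uniformly. ∎

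With joint coordinates ($j=1$), the 60 icosahedral contexts are therefore optimal. With features of order three or more, the infimum is $\sqrt3$.

### 5.2 A student that attains the discrepancy

Let the states be $d\times d$ matrices with the operator-norm distance, and let $G$ act by left multiplication. In context $g$ the state stays at $\psi(g)$, and action $a$ earns reward $-|a|$. The student $s\mapsto L\min_b\|s-\psi(b)\|_{op}$ is $L$-Lipschitz, $B$-invariant and optimal in every training context. With discount factor $\gamma$, it loses exactly $L\kappa/(1-\gamma)$ in the worst test context. Theorem 1 thus limits any guarantee that uses only these three properties.

## 6 Discussion and limitations

Our results concern the discrepancy and the guarantees built on it. A particular architecture may generalise better than those guarantees predict. The obstruction comes from closure under multiplication, since arbitrary finite sets of contexts can cover a compact group as finely as desired.

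The proof uses published consequences of the classification of finite simple groups. We do not determine $\kappa_n$ for $5\le n\le16$.

## 7 Conclusion

We asked how far a bigger subgroup can reduce the discrepancy in the bound for distilled ensembles. It can approach zero only when all blocks are one-dimensional, and it cannot fall below $\sqrt2$ once a block has dimension 17. For such symmetries, a finer cover needs training contexts that do not form a subgroup.

## References

- Borovik (1989). The structure of finite subgroups of simple algebraic groups. *Algebra and Logic* 28.
- Cohen and Wales (1983). Finite subgroups of $G_2(\mathbb C)$. *Comm. Algebra* 11.
- Collins (2008). Bounds for finite primitive complex linear groups. *J. Algebra* 319.
- Freedman, Kitaev and Lurie (2003). Diameters of homogeneous spaces. arXiv:quant-ph/0209113.
- Gerken and Kessel (2024). Emergent equivariance in deep ensembles. *ICML*.
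- Gichev (2004). A note on common zeroes of Laplace–Beltrami eigenfunctions. *Ann. Global Anal. Geom.* 26.
- Gorodski, Lange, Lytchak and Mendes (2023). A diameter gap for quotients of the unit sphere. *JEMS* 25.
- Green (2020). On the width of transitive sets. *Duke Math. J.* 169.
- Liebeck and Seitz (2004). The maximal subgroups of positive dimension in exceptional algebraic groups. *Mem. AMS* 169.
- Litterick (2018). On non-generic finite subgroups of exceptional algebraic groups. arXiv:1511.03356.
- Macdonald (1980). The volume of a compact Lie group. *Invent. Math.* 56.
- Mecchia and Zimmermann (2011). On finite groups acting on homology 4-spheres and finite subgroups of $SO(5)$. *Topology Appl.* 158.
- Nordenfors and Flinth (2024). Ensembles provably learn equivariance through data augmentation.
- Qiu, Zhang and Li (2005). Unitarily invariant metrics on the Grassmann space. *SIAM J. Matrix Anal. Appl.* 27.
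- Tahmasebi, Weber and Jegelka (2026). Data augmentation: a Fourier analysis perspective. arXiv:2606.24418.
- Turing (1938). Finite approximations to Lie groups. *Ann. Math.* 39.
- Wang and Ziller (1985). On normal homogeneous Einstein manifolds. *Ann. Sci. ENS* 18.
- Weltevrede, Zanger, Spaan and Böhmer (2025). How ensembles of distilled policies improve generalisation in reinforcement learning. arXiv:2505.16581.

## A Extended background

### A.1 Finite linear groups

An irreducible linear group is *primitive* if it permutes no proper direct sum decomposition. Collins (2008, Theorem A) shows that the scalars have index at most $P(m)$ in a finite primitive subgroup of $GL_m(\mathbb C)$. Here $P(m)=(m+1)!$, except for:

| $m$ | 1 | 2 | 3 | 4, 5 | 6 | 7 | 8 | 9 | 12 |
|---|---|---|---|---|---|---|---|---|---|
| $P(m)$ | 1 | 60 | 360 | 25920 | 6531840 | 1451520 | 348364800 | 4199040 | 448345497600 |

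We use two consequences.

**(P1)** The same bound holds for an irreducible group whose normal subgroups all act isotypically. Indeed, suppose it permutes $t\ge2$ summands of minimal dimension $k$. The kernel of the permutation action is isotypic, so each of its elements that is scalar on one summand is scalar everywhere. The index is then at most $t!P(k)\le(kt+1)!$.

**(P2)** Any finite subgroup of $GL_m(\mathbb C)$ permutes summands on which the stabilisers are primitive. If $t_k$ of them have dimension $k$, it has an abelian subgroup of index at most $\prod_kt_k!P(k)^{t_k}$. This is at most 60 for $m=2$ and 360 for $m=3$. Factor by factor, it is at most $15^m$ for $m\le12$ and $30^m$ for $m\le16$.

Finite irreducible subgroups of $SO(5)$ have order at most 1920 (Mecchia and Zimmermann, 2011). Finite subgroups of $G_2$ that are irreducible on $\mathbb C^7$ have order at most 12096 (Cohen and Wales, 1983).

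### A.2 Subgroups of exceptional groups

A finite subgroup of an adjoint exceptional group is *Lie primitive* if it lies in no proper closed subgroup of positive dimension. By Borovik (1989), it is then almost simple, normalises a Jordan subgroup, or has socle $\mathrm{Alt}_5\times\mathrm{Alt}_6$. The possible simple socles are listed in Litterick (2018, Table 1.0). Consequently its order is at most 12096 in $G_2$, at most $|\mathrm{Aut}\,{}^3D_4(2)|<7\cdot10^8$ in $F_4$ and $E_6$, and below $10^{12}$ in $E_7$ and $E_8$.

Every other finite subgroup lies in the compact form of a proper Levi subgroup or of a group below (Liebeck and Seitz, 2004). A number after a dot counts components, and $N(T)$ is the normaliser of a maximal torus.

- $G_2$: $A_1^2$, $A_2.2$, $A_1$.
- $F_4$: $B_4$, $D_4.6$, $A_1C_3$, $A_2^2.2$, $A_1G_2$, $A_1$.
- $E_6$: $F_4$, $D_4T_2.6$, $A_1A_5$, $A_2^3.6$, $C_4$, $A_2G_2.2$, $G_2$, $A_2.2$, $N(T)$.
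- $E_7$: $A_1D_6$, $A_7.2$, $A_2A_5.2$, $A_1^3D_4.6$, $A_1^7.168$, $E_6T_1.2$, $D_4.24$, $A_1F_4$, $G_2C_3$, $A_1G_2$, $A_2.2$, $A_1^2$, $A_1$, $N(T)$.
- $E_8$: $D_8$, $A_1E_7$, $A_8.2$, $A_2E_6.2$, $D_4^2.12$, $A_4^2.4$, $A_2^4.48$, $A_1^8.1344$, $G_2F_4$, $A_1G_2^2.2$, $A_1A_2.2$, $B_2$, $A_1.120$, $A_1$, $N(T)$.

## B Proof of Theorem 1

### B.1 Reduction to simple groups

Replace $G$ by $\psi(G)$, and let $\mathfrak k$ be the semisimple part of its Lie algebra. Let $K=\prod K_i$ be the corresponding simply connected group, with simple factors $K_i$. Each block is a tensor product $W=\bigotimes W_i$ of irreducible representations of the $K_i$.

For $X\in\mathfrak k$, the *width* $w_W(X)$ is the largest minus the smallest eigenvalue of $-iX$ on $W$. For a finite subgroup $\Gamma\le K$, put

$$R(\Gamma,W)=\sup_{g\in K}\inf\{w_W(X):g\in e^X\Gamma\}.$$

**Lemma 1.** If $\rho<\pi/2$, there are finite subgroups $\Gamma_i\le K_i$ such that $2\rho\ge\sum_iR(\Gamma_i,W_i)$ for every block $W$.

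*Proof.* Let $\Gamma$ consist of the elements of $K$ that act on $\mathfrak k$ as some $\mathrm{Ad}\,b$, $b\in B$. This is a finite group. Let $\Gamma_i$ be its projections.

Given $g\in K$ with image $\bar g\in G$, choose $b\in B$ with $\bar gb^{-1}=e^A$, where $A$ is skew-Hermitian and $\|A\|_{op}\le\rho$. The eigenvalues of $\mathrm{ad}\,A$ lie in $i(-\pi,\pi)$. By interpolation, $\mathrm{ad}\,A$ is a real polynomial in $\mathrm{Ad}\,e^A$, so it preserves $\mathfrak k$. Derivations of $\mathfrak k$ are inner, so $A=X+Z$ with $X\in\mathfrak k$ and $[Z,\mathfrak k]=0$. Hence $g\in e^X\Gamma$.

Some eigenspace of $Z$ contains a copy of $W$. There $A$ and $X$ differ by a scalar, so $2\rho\ge w_W(X)=\sum_iw_{W_i}(X_i)$. Now maximise over each component of $g$. ∎

### B.2 Bounds for simple groups

**Lemma 2.** Measured by rotation angle, every finite subgroup of $SO(3)$ has covering radius at least $\omega$. The icosahedral group attains this value. Consequently $R(\Gamma,W)\ge(\dim W-1)\omega$ for $K=SU(2)$.

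*Proof.* Cyclic and dihedral groups preserve an axis, so their radius is at least $\pi/2$. Tetrahedral and octahedral groups have at most 24 elements. A ball of radius $\theta$ has measure $(\theta-\sin\theta)/\pi$, which is below $1/24$ at $\theta=\pi/4>\omega$.

The icosahedral group lifts to the vertices of the 600-cell. The points farthest from these are the projected centres of its regular tetrahedral facets. Their spherical distance $a$ from the vertices satisfies $\cos^2a=(1+3\cos(\pi/5))/4$, so $2a=\omega$.

Finally, a generator of rotation angle $\theta$ has width $(\dim W-1)\theta$. ∎

**Lemma 3.** Let $K$ be simple of rank at least two, $W$ a non-trivial irreducible representation, and $\Gamma\le K$ finite. Then:

| $\dim W$ | 3, 4 | 5 to 8 | 9 to 16 | at least 17 |
|---|---|---|---|---|
| $R(\Gamma,W)\ge$ | 1.553 | 1.6 | 2.4 | $\pi$ |

*Proof.* See Appendix C for the classical groups and Appendix D for the exceptional groups. ∎

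### B.3 Completing the proof

*Lower bounds.* We may assume $\rho<\pi/2$. Apply Lemmas 1–3 to a block of dimension $n$, noting that $1.553>2\omega$. This gives $2\rho\ge\omega$ for $n=2$, $2\rho\ge2\omega$ for $n\ge3$, and $2\rho\ge1.6$ for $n\ge5$.

Suppose $n\ge17$, and let $q$ be the largest dimension of a tensor factor.

- If $q\ge17$, then $2\rho\ge\pi$.
- If $9\le q\le16$, there is another non-trivial factor, so $2\rho\ge2.4+\omega>\pi$.
- If $5\le q\le8$, the other factors have total dimension at least three, so $2\rho\ge1.6+2\omega>\pi$.
- If $q\le4$, each factor contributes at least $\omega\log_2\dim W_i$, so $2\rho\ge\omega\log_217>\pi$.

Each case contradicts $\rho<\pi/2$.

*Upper bounds.* We regard unitary representations as real ones, which preserves $n$ and $\kappa$. For $n=1$ use $SO(2)$, and for $n=3$ use $SO(3)$ with the icosahedral group. For $n=2^k$, let $SU(2)^k$ act on $(\mathbb C^2)^{\otimes k}$. The product of binary icosahedral groups has $\rho\le k\omega/2$, which settles $n=2,4,16$.

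For $n\ge17$, let $U(2)$ act on $\mathrm{Sym}^{n-1}\mathbb C^2$. The diagonal entries of $g\in U(2)$ have equal modulus, so $gt$ is traceless for some diagonal unitary $t$. Its eigenvalues are then $\pm z$, and those of $\psi(gt)$ are $\pm z^{n-1}$. Multiplying $t$ by a scalar makes these $\pm i$. Finite diagonal subgroups approximate $t$ uniformly, so $\kappa_n\le\sqrt2$. ∎

## C Proof of Lemma 3: classical groups

### C.1 Three kinds of neighbourhood

Let $V=\mathbb C^m$ be the natural representation of $SU(m)$ with $m\ge3$, of $Sp(\ell)$ with $m=2\ell\ge6$, or of $Spin(m)$ with $m=5$ or $m\ge7$. For $SU(m)$, write the eigenvalues of $-iX$ as $\theta_1\ge\dots\ge\theta_m$. Otherwise write them as $\pm\theta_i$ and possibly 0, with $\theta_1\ge\dots\ge\theta_\ell\ge0$. Define

$$N_r=\{w_V<r\},\qquad L_r=\{w_{\Lambda^2V}<r\}\subseteq N_r,\qquad S_r=\{\theta_1+\dots+\theta_4<r\}.$$

The last set is used only for $Spin(m)$, with $\theta_4=0$ if $m=7$. We will show that $K\ne e^\Omega\Gamma$ for each $\Omega$ in Table 1.

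**Table 1.** The last column bounds the order of $\Gamma$ times the measure of $e^\Omega$, assuming $K=e^\Omega\Gamma$.

| Group | $\Omega$ | Range of $m$ or $\ell$ | Bound |
|---|---|---|---|
| $SU(m)$ | $N_{1.553}$ | 3 | 0.997 |
| | $N_{1.6}$; $N_{2.4}$; $N_\pi$ | 4–8; 9; $\ge10$ | 0.70; 0.01; 0.26 |
| | $L_{2.4}$; $L_\pi$ | 5; 6–9 | 0.01; 0.23 |
| $Sp(\ell)$ | $N_{1.6}$; $N_{2.4}$; $N_\pi$ | 3–4; 5–6; $\ge7$ | 0.27; 0.01; 0.06 |
| | $L_{2.4}$; $L_\pi$ | 3; 4–6 | 0.39; 0.47 |
| $Spin(m)$ | $N_{1.6}$; $N_{2.4}$; $N_\pi$ | 5, 7, 8; 9–16; $\ge17$ | 0.06; 0.01; 0.14 |
| | $L_\pi$ | 5, 7–10 | 0.76 |
| | $S_{1.6}$; $S_{2.4}$; $S_\pi$ | 7; 9–10; $\ge11$ | 0.11; 0.03; 0.18 |

We first check that this suffices. Let $|\lambda|$ be the sum of the Dynkin labels of $W$. Every coroot is conjugate to a dominant one, whose simple coefficients are all at least one. So for each root $\alpha$, two weights of $W$ differ by $k\alpha$ with $k\ge|\lambda|$. Thus

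$$w_W(X)\ge|\lambda|\max_\alpha|\alpha(X)|.$$

The maximum equals $w_V$ for $SU$ and $Sp$, and $w_{\Lambda^2V}/2$ for $Spin$. Since $L_\pi\subseteq S_\pi$, the table gives $R\ge\pi$ whenever $|\lambda|\ge2$. The only exceptions are the representations of $SU(3)$ of dimension 6 and 8, for which it gives $R\ge3.106$.

The fundamental representations remain.

- The $N$ entries cover $V$, $V^*$ and $\Lambda^2\mathbb C^4$.
- The other exterior powers (trace-free for $Sp$) have $w_W\ge w_{\Lambda^2V}\ge w_V$. They get $R\ge\pi$, except for $SU(5)$ and $Sp(3)$. There the dimensions are 10 and 14, and $R\ge2.4$.
- The spin representation for $m=5$ has dimension 4 and width $w_{\Lambda^2V}/2$. For $m=8$, triality reduces to $V$.
- All other spin and half-spin representations have width at least $\theta_1+\dots+\theta_4$. Their dimension is 8 for $m=7$ and 16 for $m=9,10$.

### C.2 Bounding the order

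Assume $K=e^\Omega\Gamma$ for an entry of Table 1. Given $g=e^X\gamma$ and a subspace $E$, let $\phi_1\ge\phi_2\ge\dots$ be the principal angles between $gE$ and $\gamma E$. Then

$$\phi_1<r/2\ \text{ if }X\in N_r,\qquad \phi_1+\dots+\phi_4<r\ \text{ if }X\in S_r.\tag{1}$$

The first inequality holds because $|\langle v,e^Xv\rangle|>\cos(r/2)$ for unit $v$. For the second, the sum of the four largest principal angles is a metric (Qiu et al., 2005). The speed of $s\mapsto e^{sX}\gamma E$ is the sum of the four largest singular values of an off-diagonal corner of $X$. The off-diagonal part of $X$ has each of these values twice. Its Ky Fan 8-norm is at most that of $X$, which is $2(\theta_1+\dots+\theta_4)$.

**The sets $N_r$ and $L_r$.** Let $\mathbb F=\mathbb C,\mathbb H,\mathbb R$ for $SU,Sp,Spin$ respectively. We test four structures that $\Gamma$ might preserve.

*(a) A proper $\mathbb F$-subspace $E$.* Choose $g$ sending a vector of $E$ into $E^\perp$. This violates (1). For $Spin(5)$ we now have order at most 1920, so we set that case aside.

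*(b) An orthogonal decomposition into $t\ge2$ summands $E_i$ of $\mathbb F$-dimension $k\ge2$.* Send one vector of $E_1$ into $E_1$ and another into $E_2$. Then $gE_1$ has a right principal angle with every $E_i$.

*(c) An orthogonal frame of $t$ lines over $\mathbb F$.* Sending a line to the diagonal gives $r>2\arccos(t^{-1/2})>1.9$.

For a stronger test, take $g=I-2vv^\top$ with $v$ a real unit vector, changing the sign of a column if necessary. Let $\gamma$ induce the permutation $\sigma$, and apply (1) to the span of the lines in an index set $Q$. If $\sigma$ moves at least four indices, some pair $Q$ is disjoint from $\sigma Q$. The corresponding submatrix of $g$ has rank one, which gives a right angle.

Otherwise use a $\sigma$-invariant set $Q$, whose submatrix has the singular value $|1-2\sum_Qv_i^2|$. For $t\ge6$, take $v_i^2$ proportional to $(1,\dots,1)$ if $t$ is even and to $(2,1,\dots,1)$ if $t$ is odd. The support of $\sigma$ extends to a set of weight $1/2$, which again gives a right angle. For $t=5$, equal weights give $r>2\arccos(1/5)>2.7$.

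This leaves $L_r$ for $Sp(t)$ with $t=3,4,5$. Here $\theta_1+\theta_2<\pi/2$, so $\sum\cos\theta_i\ge\min\{t-1,t/\sqrt2\}>\sqrt t$. But if $g$ is the Fourier matrix, all entries of $g\gamma^{-1}$ have modulus $t^{-1/2}$, so $\sum\cos\theta_i\le\sqrt t$.

*(d) A conjugate pair $\{E,\bar E\}$ with $\bar E=E^\perp$, for $\mathbb F\ne\mathbb C$.* Choose $g$ replacing two orthonormal basis vectors of $E$ by their conjugates. Then $gE$ meets both $E$ and $\bar E$, which violates (1).

Excluding (a) and (d) makes $\Gamma$ irreducible over $\mathbb C$, since otherwise it commutes with a complex structure. The isotypic components of a normal subgroup, paired with their conjugates, would give (b), (c) or (d) if there were more than one. So (P1) applies. The image of $\Gamma$ has order at most $P(m)$ in $PU(m)$ or $PSp(\ell)$, and at most $\gcd(2,m)P(m)$ in $SO(m)$.

**The sets $S_r$.** As in (a), there is no invariant real subspace with dimension and codimension at least two. So $\Gamma$ is irreducible on a real subspace of dimension $m'\in\{m-1,m\}$.

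Suppose it permutes $t\ge2$ orthogonal summands $E_i$ of dimension $k\ge2$ there. Sending $E_1$ to the diagonal gives $k$ angles equal to $\arccos(t^{-1/2})$. This violates (1) for the listed values of $m$ and $r$, unless $k=2$ and $t\ge4$.

In that case take $g=(H\oplus I_{t-4})\otimes I_2$, where $H$ is an orthogonal $4\times4$ matrix with entries $\pm1/2$. If $\gamma$ moves some $E_i$ with $i>4$, we get two right angles. Otherwise apply (1) to $E_1\oplus E_2$. Every $2\times2$ submatrix of $H$ has singular values $(1,0)$ or $(2^{-1/2},2^{-1/2})$, so the four angles sum to $\pi$.

Test (d) gives two right angles when $m'\ge8$. When $m'=6$, write $E=\langle z_1,z_2,z_3\rangle$ with $z_j=e_{2j-1}+ie_{2j}$. Taking $gE=\langle z_1,\bar z_2,e_5+ie_7\rangle$ gives angles $\pi/2$ and $\pi/3$ with both $E$ and $\bar E$.

Hence $\Gamma$ acts by signed permutations, or (P1) applies in dimension $m'$. Its order in $SO(m)$ is at most $2P(6)$ for $m=7$, at most $2P(8)$ for $m=9$, and at most $2^{m-1}m!$ for $m\ge10$.

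### C.3 Bounding the measure

Let $\mu(\Omega)$ be the Haar measure of $e^\Omega$ in $PU(m)$, $PSp(\ell)$ or $SO(m)$, and let $D$ be the dimension of the group. Weyl's integration formula and $4\sin^2(x/2)\le x^2$ bound the density on the ordered angles as follows:

- For $PU(m)$, by $(2\pi)^{1-m}\prod_{i<j}(\theta_i-\theta_j)^2$, in the variables $\theta_i-\theta_{i+1}$.
- For $SO(2\ell+\epsilon)$, by $2^{1-\epsilon}(2\pi)^{-\ell}\prod_i\theta_i^{2\epsilon}\prod_{i<j}(\theta_i^2-\theta_j^2)^2$.
- For $PSp(\ell)$, by $2\cdot4^\ell$ times the expression for $SO(2\ell+1)$.

**The sets $N_r$.** Over an ordered cube, these integrals are products of squared norms of the monic Legendre polynomials $p_k$. Wallis's inequality gives $\int_0^1p_k^2\le\frac\pi24^{-k}$. For $PU(m)$, we multiply the derivative of the cube integral in its side length by $2\pi$. For $PSp(\ell)$, we first substitute $y_i=2\sin(\theta_i/2)$ in Weyl's formula. In the order $PU$, $PSp$, $SO$, this gives

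$$\mu(N_r)\le\frac{2\pi m^2}{r}\Big(\frac r4\Big)^{m^2},\qquad2^{\ell+1}\sin^D\frac r4,\qquad2^{-\lfloor(m-1)/2\rfloor}\Big(\frac r4\Big)^D.\tag{2}$$

**The sets $L_r$.** Apply the computation behind (2) to the inner angles, that is, to $PU(m-2)$ or $SO(m-2)$. For $PU(m)$, the outer factors are at most $x^2(x/2)^{4(m-2)}$, where $x=\theta_1-\theta_m$, and the outer gaps contribute at most $x\,dx$. For $SO(m)$, the outer factors are at most $\theta_1^{2m-4}$. A beta integral gives, respectively,

$$\mu(L_r)\le\frac{((m-2)^2)!\,(4m-5)!}{2\pi\,4^{m(m-2)}D!}\,r^D,\qquad\mu(L_r)\le\frac{D'!\,(2m-4)!}{8\pi\,2^{D'}D!}\Big(\frac r2\Big)^D.$$

In the second bound $m\ge7$ and $D'=\binom{m-2}2$. The bound for $PSp(\ell)$ follows from that for $SO(2\ell+1)$.

**The sets $S_r$.** Replace the product in the density by $\prod_i\theta_i^{2(m-2i)}$. Integrate out $\theta_\ell\le\dots\le\theta_5\le\theta_4$ and use Dirichlet's integral. This gives $\mu(S_r)\le c_mr^D/((2\pi)^\ell D!)$, where

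$$c_7=10!\,6!\,2!,\qquad c_9=14!\,c_7,\qquad c_{10}=2\cdot16!\,12!\,8!\,5!,$$

$$c_{11}=18!\,14!\,10!\,9!/3,\qquad c_{12}=20!\,16!\,12!\,14!/3.$$

**Two exact values.** For $PU(3)$ and $SO(5)$ we use Weyl's formula itself:

$$\mu(N_{1.553})=\frac1{\pi^2}\int_0^{1.553}(1-\cos s)(2s+s\cos s-3\sin s)\,ds<0.002769,$$

$$\mu(L_\pi)=\frac{32}{\pi^2}\Big[\frac\pi{32}\Big(\frac\pi8-\frac14\Big)-\frac1{72}\Big]<0.000392.$$

Multiplying by the orders from C.2 gives the last column of Table 1. In the infinite ranges, consecutive products have ratio at most:

- $(m+2)(1+1/m)^2(\pi/4)^{2m+1}$ for $SU(m)$, $m\ge13$;
- $(2\ell+2)(2\ell+3)4^{-\ell}$ for $Sp(\ell)$, $\ell\ge7$;
- $\frac12(m+2)(m+3)(\pi/4)^{2m+1}$ for $N_\pi$ in $Spin(m)$, from $m\ge17$ to $m+2$;
- $\frac12(m+1)(m+2)(\pi/4)^{2m}$ for $S_\pi$, from $m\ge11$ to $m+2$.

The last ratio compares the monomial integrals over the ordered region, using $\theta_1\theta_2\theta_3\theta_4\le(\pi/4)^4$ and $\theta_i\le\pi/4$ for $i\ge4$. All four ratios are below one. Every product is therefore below one, which contradicts $K=e^\Omega\Gamma$. ∎

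## D Proof of Lemma 3: exceptional groups

We label representations by their dimension.

### D.1 The group $G_2$

Suppose $R(\Gamma,7)<2\pi/3$. Since $G_2$ is transitive on the sphere, test (a) shows that $\Gamma$ is irreducible on $\mathbb R^7$, and hence on $\mathbb C^7$. So $|\Gamma|\le12096$.

The positive roots are $x,y,x+y,x-y,2x+y,x+2y$ with $x\ge y\ge0$, and $w_7=2(x+y)$. Put $z=x+y$ and $x-y=sz$. The product of the roots is at most $\frac9{16}z^6s(1-s^2)$, so

$$\mu(\{w_7<2\pi/3\})\le\frac1{4\pi^2}\cdot\frac{81}{256}\cdot\frac4{105}\cdot\frac{(\pi/3)^{14}}{14}<\frac1{24000}.$$

This is a contradiction. Every other non-trivial irreducible $W$ has all roots among its weights. Thus $w_W\ge2(2x+y)\ge\frac32w_7$, and $R(\Gamma,W)\ge\pi$.

### D.2 Volumes for $F_4,E_6,E_7,E_8$

Suppose $K=e^\Omega\Gamma$ with $\Omega=\{w_W<\pi\}$. The weights of $W$ include those of a minuscule representation, or all short roots. For $E_6$, a difference of weights of 27 is a sum of at most two roots. Hence $w_U\le w_W$, where $U$ is 26 for $F_4$, 27 for $E_6$, 56 or 133 for $E_7$, and 248 for $E_8$.

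Normalise long roots to have squared length two. On the dominant chamber $w_U$ is linear, so $|X|^2/w_U(X)^2$ is largest at a fundamental coweight. For these five representations, the maxima are $\frac12,\frac12,\frac12,\frac38,\frac14$. So $|X|\le\pi/\sqrt2$ on $\Omega$.

Both $K$ and $K/T$ have Ricci curvature at least $h^\vee/2$, where $h^\vee$ is the dual Coxeter number (Wang and Ziller, 1985). By Bishop's inequality, the volume density at distance $s$ is at most $e^{-h^\vee s^2/12}$. In dimension $2q$, a ball of radius $\pi/\sqrt2$ therefore has volume at most

$$\frac{(\pi^3/2)^q}{q!}\int_0^1qu^{q-1}e^{-cu}\,du\le\frac{(\pi^3/2)^q}{q!}\cdot\frac{qe^{-c}}{q-c},\qquad c=\frac{h^\vee\pi^2}{24}.$$

By Macdonald (1980), $\mathrm{vol}(K/T)=\prod_{\alpha>0}2\pi/(\alpha,\delta)$, where $\delta$ is the half-sum of the positive roots. For $F_4$ we also use $\mathrm{vol}(T)=2(2\pi)^4$. This gives:

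| Space | $q$ | $h^\vee$ | Volume exceeds | Balls needed exceed |
|---|---|---|---|---|
| $F_4$ | 26 | 9 | $7.5\cdot10^{12}$ | $10^{10}$ |
| $E_6/T$ | 36 | 12 | $2.3\cdot10^9$ | $10^{10}$ |
| $E_7/T$ | 63 | 18 | $9.9\cdot10^6$ | $10^{22}$ |
| $E_8/T$ | 120 | 30 | $4.8\cdot10^{-11}$ | $10^{50}$ |

Define the *toral index* of $\Gamma$ as the least index of a subgroup contained in a maximal torus $T$. That many translates of $e^\Omega T$ cover $K$. So the last column bounds the order of $\Gamma$ from below for $F_4$, and its toral index for type $E$.

### D.3 Invariant subspaces

Let $E\subset U$ be a $\Gamma$-invariant subspace of dimension $k$, with orthogonal projection $\Pi$. For $X\in\Omega$, the numerical range of $e^X$ omits zero. Hence $f(g)=\det(\Pi g|_E)$ never vanishes on $K$. This function is a matrix coefficient of $\Lambda^kU$, which rules out two situations.

*(i) $U$ and $E$ are real, and $\Lambda^kU$ has no invariant vector.* Then $f$ is real with mean zero, so it vanishes somewhere.

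*(ii) $\Lambda^kU$ is irreducible and non-trivial.* We use an argument of Gichev (2004). Here $\Delta f=-\nu f$ with $\nu>0$. As $K$ is simply connected, $f=|f|e^{i\chi}$ for a smooth real $\chi$, and $\mathrm{div}(|f|^2\nabla\chi)=0$. Integrating against $\chi$ shows that $\chi$ is constant, which contradicts $\int f=0$.

### D.4 The four groups

**The group $F_4$.** The invariants of $\Lambda^k26$ form the real cohomology of $E_6/F_4$, whose Poincaré polynomial is $(1+x^9)(1+x^{17})$. By (i), a proper invariant real subspace has dimension 9 or 17.

The first five subgroups listed in A.2 have invariant real subspaces of dimensions $1,2,12,8,5$. The sixth is $SO(3)$, whose finite subgroups have real constituents of dimension at most five. The central torus of a Levi subgroup fixes a proper subspace of positive even dimension. So $\Gamma$ is Lie primitive, and $|\Gamma|<7\cdot10^8$ contradicts D.2.

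**Toral indices.** Let $j(H)$ be the largest toral index of a finite subgroup of $H$. Projecting to the simple factors $H_i$ gives $j(H)\le|H:H^0|\prod_ij(H_i)$. Abelian subgroups of $SU(m)$ and $Sp(\ell)$ lie in tori. Those of $SO(m)$ have toral index at most $2^m$. So (P2) bounds $j$ for every classical factor in A.2, and that list gives $j(G_2)\le12096$.

**The group $E_6$.** The subgroups $F_4$ and $D_5T_1$ preserve a line in 27, and $D_4T_2.6$ preserves a three-dimensional subspace. Since $\Lambda^327$ is irreducible, (ii) excludes all three. In every other case of A.2, including the Lie primitive ones, the toral index is at most $15^8<3\cdot10^9$. This contradicts D.2.

**The groups $E_7$ and $E_8$.** Working through A.2 in order gives

$$j(F_4)\le30^9,\qquad j(E_6)\le30^{10},\qquad j(E_7)\le60\cdot30^{12}<10^{20},\qquad j(E_8)\le60^{16}<10^{29}.$$

The largest contributions come from $B_4$, $D_5T_1$, $A_1D_6$ and $D_8$ respectively. The last two bounds contradict D.2. Hence $R(\Gamma,W)\ge\pi$ for all four groups, which completes the proof of Lemma 3. ∎
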